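\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark*}{Remark}

\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\epsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Multi-distribution learning by sample doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-distribution learner samples adaptively from $k$ distributions, and its worst loss over them must come within $\eps$ of the best achievable in a class of VC dimension $d$. Peng, and independently Zhang, Zhan, Chen, Du and Lee, showed that roughly $(d+k)\eps^{-2}$ samples suffice. We give a short and elementary proof, with the bound $O((d+k)\eps^{-2}\log(2k)\log(2k/\eps\delta))$ for failure probability $\delta$. The algorithm minimizes the worst training loss, and doubles a training set whenever it has been overfitting that set for too long. One charging argument bounds both the number of samples and the error.
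\end{abstract}

\section{Introduction}
\label{sec:intro}

In multi-distribution learning, one classifier has to serve several populations. The learner knows a hypothesis class $\mH$ of VC dimension $d$ and may draw samples on demand from unknown distributions $\D_1,\ldots,\D_k$ over $\X\times\{0,1\}$. It must return a possibly randomized classifier $f$ that is \emph{$\eps$-optimal}:
\[
\max_{i\in[k]}\ell_{\D_i}(f)\le \inf_{h\in\mH}\max_{i\in[k]}\ell_{\D_i}(h)+\eps,
\quad\text{where}\quad \ell_{\D}(f):=\Pr_{(x,y)\sim\D}[f(x)\ne y].
\]
This objective is common to collaborative learning \cite{BHPQ17}, minimax fairness \cite{MSS19,AAK22} and group distributionally robust optimization \cite{SKHL20}.

Sampling each distribution until uniform convergence holds costs $\wt{O}(kd/\eps^2)$ samples, while the lower bound is $\wt{\Omega}((d+k)/\eps^2)$ \cite{HJZ22}. Adaptive sampling first gave the upper bounds $\wt{O}((d+k)/\eps^2+kd/\eps)$ and $\wt{O}(d/\eps^4+k/\eps^2)$ \cite{HJZ22,AHZ23}, and Awasthi, Haghtalab and Zhao \cite{AHZ23} asked for the right answer. Peng \cite[Theorem 1.1]{Pen24} proved that
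\begin{equation}
\label{eq:peng}
\frac{(d+k)\log(d/\delta)}{\eps^2}\cdot(k/\eps)^{o(1)}
\end{equation}
samples suffice. Independently, Zhang, Zhan, Chen, Du and Lee \cite{ZZC24} obtained $\wt{O}((d+k)/\eps^2)$. Both proofs are intricate. The purpose of this paper is a simple proof of the following statement.

\begin{theorem}[Multi-distribution learning]
\label{thm:main}
Let $\mH$ have VC dimension $d$, let $k\ge1$, and let $\eps,\delta\in(0,1)$. There is an algorithm that, for any $\D_1,\ldots,\D_k$, draws
\[
O\left(\frac{(d+k)\log(2k)\log(2k/\eps\delta)}{\eps^2}\right)
\]
samples and returns a finite mixture of hypotheses from $\mH$ that is $\eps$-optimal with probability at least $1-\delta$.
\end{theorem}

Since $\log(2k)\log(2k/\eps\delta)=O(\log(2/\delta)\log^2(2k/\eps))$, Theorem~\ref{thm:main} implies \eqref{eq:peng}, with a squared logarithm in place of $(k/\eps)^{o(1)}$. The proof takes only two results from the literature: the Sauer--Shelah lemma and the Azuma--Hoeffding inequality.

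\subsection{Technical overview: Charging new samples to overfitting}

We keep one training set $S_i$ per distribution, each of initial size $m\approx(d+k)/(k\eps^2)$. Here $\approx$ hides logarithmic factors. In each of $T\approx1/\eps^2$ rounds, we pick the hypothesis $h_t$ whose worst training loss is smallest. Its training losses are all nearly as small as the optimal worst-case loss, because $m$ samples are enough to evaluate one fixed near-optimal hypothesis. It therefore remains to control the generalization gaps
\[
g_t(i)=\ell_{\D_i}(h_t)-\ell_{S_i}(h_t).
\]

\paragraph{Overfitting has a fixed budget.}
A single gap can be large, since $S_i$ may be too small for uniform convergence. But a hypothesis cannot overfit all the sets at once. The classical VC argument, applied to the union of the training sets, gives
\[
\sum_{i\in[k]}|S_i|\cdot\max\{g_t(i)-\eps,0\}\le B\approx(d+k)/\eps.
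\]
The budget $B$ is the same however large the training sets become.

\paragraph{Each doubling is paid for.}
With one fresh test point per round, we can track the running sum of $g_t(i)-\eps$ well enough to notice when it is large. We double $S_i$ only after this sum has grown by $A\approx1/\eps$ since the last doubling. Doubling a set of size $n$ thus adds $n$ samples and uses up at least $nA$ of the total budget $TB$. All doublings together add at most $TB/A\approx(d+k)/\eps^2$ samples.

\paragraph{Few samples imply small error.}
We choose $m$ so that $TB/A\le km$. Then no training set grows beyond $2km$, so none is doubled more than $\log_2(2k)$ times. Between two doublings, the gaps on $\D_i$ add up to $O(A)$ plus $O(\eps)$ per round. Their average over all rounds is therefore $O(\eps+A\log(2k)/T)=O(\eps)$, and the uniform mixture of $h_1,\ldots,h_T$ is good on every distribution.

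\subsection{Related work}

The two earlier proofs that we know run multiplicative weights over the distributions. Done directly, this takes about $1/\eps^2$ rounds with about $d/\eps^2$ new samples in each. Peng \cite{Pen24} reduces the number of rounds. That proof covers and filters $\mH$, truncates the losses, calls the learner recursively to reduce their width, and uses a second recursion to locate the optimal value. Zhang et al.\ \cite{ZZC24} instead reuse samples across rounds. Their cost is then proportional to $\sum_i\max_t p_t(i)$, where $p_t$ is the weight vector of round $t$. A delicate study of the trajectory bounds this sum by $O(\log^8(k/\eps\delta))$ \cite[Lemma 3]{ZZC24}. The later algorithm of Haghtalab, Montasser and Qiao \cite{HMQ25}, which has few rounds of adaptivity, relies on the same lemma. Our proof needs no regret bound, recursion, estimate of the optimal value or trajectory bound.

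The closest work to ours is \cite{ZZC24}. From it we take the use of growing training sets alongside fresh test points, and the union bound over all vectors of sample sizes. Restricting that union bound to the overfitted distributions is akin to Peng's filter, which examines every subset of distributions of large weight. Doubling the \emph{weight} of a distribution on which a test fails is standard in the realizable case \cite{BHPQ17,CZZ18,NZ18}. Using validation data to decide where to sample appears in \cite{SFGJ21,AAK22}. Our counters are cumulative sum tests in the spirit of Page \cite{Pag54}, and Lemma~\ref{lem:budget} is proved by the symmetrization method of Vapnik and Chervonenkis \cite{VC71}. The step we believe to be new is to trigger doubling by the accumulated \emph{generalization gap}, which lets uniform convergence itself bound the number of samples drawn.

\section{Preliminary}
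\label{sec:pre}

Write $[n]=\{1,\ldots,n\}$ and $a_+=\max\{a,0\}$. For $h:\X\to\{0,1\}$ and $z=(x,y)$, let $\ell(h,z)=\mathbf{1}\{h(x)\ne y\}$. The mean of $\ell(h,\cdot)$ under a distribution $\D$ is $\ell_\D(h)$, and its average over a finite multiset $S$ is $\ell_S(h)$. The mixture $f=\frac1T\sum_{t}h_t$ predicts with a uniformly random $h_t$, so $\ell_\D(f)=\frac1T\sum_t\ell_\D(h_t)$. We make the usual measurability assumptions on $\mH$.

\begin{definition}[Multi-distribution learner]
Let $\OPT=\inf_{h\in\mH}\max_{i\in[k]}\ell_{\D_i}(h)$. An $(\eps,\delta)$-learner repeatedly chooses an index $i$, based on what it has seen, and receives an independent sample from $\D_i$. With probability at least $1-\delta$, its output $f$ must satisfy $\max_{i\in[k]}\ell_{\D_i}(f)\le\OPT+\eps$. Its sample complexity is the largest total number of samples it can draw.
\end{definition}

We use the following two standard facts.

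\begin{lemma}[Sauer--Shelah \cite{Sau72,She72}]
\label{lem:ss}
A class of VC dimension $d$ labels any sequence of $n$ points in at most $\sum_{r=0}^d\binom nr$ ways.
\end{lemma}

\begin{lemma}[Azuma--Hoeffding \cite{Hoe63,Azu67}]
\label{lem:azuma}
Let $Y_1,\ldots,Y_n\in[0,1]$ be adapted to a filtration $\F_0\subseteq\cdots\subseteq\F_n$. For every $u>0$,
\[
\Pr\Big[\Big|\sum_{j\in[n]}\big(Y_j-\E[Y_j\mid\F_{j-1}]\big)\Big|\ge u\Big]\le2e^{-2u^2/n}.
\]
\end{lemma}

\section{The doubling framework}
\label{sec:algo}

Given $\eps,\delta\in(0,1)$, let $K=8k/(\eps\delta)$ and set
\[
A=\frac{\ln K}{\eps},\qquad
T=\left\lceil\frac{4A\log_2(4k)}{\eps}\right\rceil,\qquad
m=\left\lceil\frac{2(d+k)T}{k}\right\rceil .
\]
\textsc{DoublingLearner} (Algorithm~\ref{algo:double}) holds a training set $S_i$ and a counter $c_i$ for each distribution. Each round has three steps.

\vspace{2mm}
\noindent{\bf Train \ \ } Choose $h_t$ to minimize the worst training loss, breaking ties by a fixed rule. A minimizer exists because training losses take finitely many values.

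\vspace{2mm}
\noindent{\bf Test \ \ } Evaluate $h_t$ on one fresh point from each $\D_i$. Add to $c_i$ the test loss minus the training loss, less an allowance of $2\eps$. Counters may become negative.

\vspace{2mm}
\noindent{\bf Double \ \ } If $c_i$ has reached $2A$, double the size of $S_i$ and reset $c_i$.

\begin{algorithm}[!htbp]
\caption{$\textsc{DoublingLearner}(\mH,\D_1,\ldots,\D_k,\eps,\delta)$}
\label{algo:double}
\begin{algorithmic}[1]
\State For each $i\in[k]$, let $S_i$ consist of $m$ samples from $\D_i$, and set $c_i\leftarrow0$
\For{$t=1,\ldots,T$}
  \State $h_t\leftarrow\argmin_{h\in\mH}\max_{i\in[k]}\ell_{S_i}(h)$ \Comment{Train}
  \For{$i=1,\ldots,k$}
    \State Draw $w_{t,i}\sim\D_i$ and set $c_i\leftarrow c_i+\ell(h_t,w_{t,i})-\ell_{S_i}(h_t)-2\eps$ \Comment{Test}
    \If{$c_i\ge2A$}
      \State Add $|S_i|$ new samples from $\D_i$ to $S_i$, and set $c_i\leftarrow0$ \Comment{Double}
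    \EndIf
  \EndFor
\EndFor
\State \Return $f=\frac1T\sum_{t\in[T]}h_t$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

This section establishes the following guarantee.

\begin{lemma}[Doubling framework]
\label{lem:main}
With probability at least $1-\delta$, \textsc{DoublingLearner} draws at most $2km+kT$ samples and its output satisfies $\max_{i\in[k]}\ell_{\D_i}(f)\le\OPT+6\eps$.
\end{lemma}

We regard all the data as drawn independently in advance. Distribution $\D_i$ supplies the test points $w_{1,i},\ldots,w_{T,i}$ and an infinite training stream $z_{i,1},z_{i,2},\ldots$, which the algorithm reads in order. Let $S_{t,i}$ be the set $S_i$ at the start of round $t$. It is a prefix of the $i$-th stream, of length at least $m$.

We need three concentration bounds. The first holds for all prefixes at once, so it applies however their lengths were chosen.

\begin{lemma}[Overfitting budget]
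\label{lem:budget}
Let $B=2(d+k)A$. With probability at least $1-\delta/3$, for all $h\in\mH$ and all integers $n_1,\ldots,n_k\ge0$,
\[
\sum_{i\in[k]}\sum_{j\le n_i}\big(\ell_{\D_i}(h)-\ell(h,z_{i,j})-\eps\big)\le B.
\]
\end{lemma}
\begin{proof}
Fix $n_1,\ldots,n_k$. Let $N=\sum_in_i$ and $X=\sup_{h\in\mH}\sum_{i,j}(\ell_{\D_i}(h)-\ell(h,z_{i,j}))$, where the sum is over $i\in[k]$ and $j\le n_i$. Let $z'_{i,j}\sim\D_i$ be independent copies of the training points, and let $\sigma_{i,j}$ be independent uniform signs. Then
\begin{align*}
\E e^{\eps X}
&\le\E\sup_{h\in\mH}\exp\Big(\eps\sum_{i,j}\big(\ell(h,z'_{i,j})-\ell(h,z_{i,j})\big)\Big)\\
&=\E\sup_{h\in\mH}\exp\Big(\eps\sum_{i,j}\sigma_{i,j}\big(\ell(h,z'_{i,j})-\ell(h,z_{i,j})\big)\Big)
\le e^{\eps^2N/2}\sum_{r=0}^d\binom{2N}{r}.
\end{align*}
The first step is Jensen's inequality. The second holds because exchanging $z_{i,j}$ with $z'_{i,j}$ preserves the joint law. For the third, condition on the $2N$ points and bound the supremum by a sum over their labelings, which Lemma~\ref{lem:ss} counts. Each term has expectation at most $(\cosh\eps)^N\le e^{\eps^2N/2}$ over the signs.

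Put $\theta=\eps^2/8$. Since $\theta\le1$, we have $\sum_{r\le d}\binom{2N}{r}\le\theta^{-d}(1+\theta)^{2N}\le\theta^{-d}e^{2\theta N}$. Hence $\E e^{\eps X}\le\theta^{-d}e^{6\theta N}$, and Markov's inequality gives
\[
\Pr[X>\eps N+B]\le\theta^{-d}e^{-\eps B}e^{-2\theta N}.
\]
The sum of $e^{-2\theta N}$ over all $(n_1,\ldots,n_k)$ is $(1-e^{-2\theta})^{-k}\le\theta^{-k}$, because $1-e^{-x}\ge x/2$ on $[0,1]$. The total failure probability is thus at most
\[
\theta^{-(d+k)}e^{-\eps B}=(\theta K^2)^{-(d+k)}=\Big(\frac{\delta^2}{8k^2}\Big)^{d+k}\le\frac\delta3.\qedhere
\]
\end{proof}

\begin{lemma}[Guarantee of training]
\label{lem:train}
With probability at least $1-\delta/3$, we have $\ell_{S_{t,i}}(h_t)\le\OPT+2\eps$ for all $t\in[T]$ and $i\in[k]$.
\end{lemma}
\begin{proof}
Fix $h^*\in\mH$ with $\max_i\ell_{\D_i}(h^*)\le\OPT+\eps$. By Lemma~\ref{lem:azuma}, the probability that $h^*$ has average loss above $\OPT+2\eps$ on some prefix of length at least $m$ of some stream is at most
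\[
2k\sum_{n\ge m}e^{-2\eps^2n}\le\frac{4k}{\eps^2}\,e^{-2\eps^2m}\le K^2\cdot K^{-8}\le\frac\delta3,
\]
where we used $m\ge T\ge4\ln(K)/\eps^2$. Outside this event, the choice of $h_t$ gives $\max_i\ell_{S_{t,i}}(h_t)\le\max_i\ell_{S_{t,i}}(h^*)\le\OPT+2\eps$ in every round.
\end{proof}

\begin{lemma}[Guarantee of testing]
\label{lem:test}
With probability at least $1-\delta/3$, for every $i\in[k]$ and every interval of rounds $I\subseteq[T]$,
\[
\Big|\sum_{t\in I}\big(\ell(h_t,w_{t,i})-\ell_{\D_i}(h_t)\big)\Big|\le\eps|I|+A.
\]
\end{lemma}
\begin{proof}
The training streams and the test points of the rounds before $t$ determine $h_t$. Given these, $\ell(h_t,w_{t,i})$ has mean $\ell_{\D_i}(h_t)$. Since $(\eps|I|+A)^2\ge4\eps A|I|$, Lemma~\ref{lem:azuma} shows that a fixed pair $(i,I)$ fails with probability at most $2e^{-8\eps A}=2K^{-8}$. There are at most $kT^2$ pairs, and $T\le\lceil8k\ln(K)/\eps^2\rceil\le K^3$. So some pair fails with probability at most $2kK^{-2}\le\delta/3$.
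\end{proof}

The rest of the argument is deterministic.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
With probability at least $1-\delta$, the conclusions of Lemmas~\ref{lem:budget}--\ref{lem:test} all hold. Assume that they do, and let $g_t(i)=\ell_{\D_i}(h_t)-\ell_{S_{t,i}}(h_t)$. Apply Lemma~\ref{lem:budget} to $h_t$, with $n_i=|S_{t,i}|$ if $g_t(i)>\eps$ and $n_i=0$ otherwise. This gives
\begin{equation}
\label{eq:budget}
\sum_{i\in[k]}|S_{t,i}|\,(g_t(i)-\eps)_+\le B\qquad\text{for every }t\in[T].
\end{equation}

\emph{Phases.} A phase of $i$ is a maximal interval of rounds on which $S_{t,i}$ stays the same. The phases of $i$ partition $[T]$, and each starts with $c_i=0$. Let $c$ be the value of $c_i$ after the last test of a phase $I$, before any reset. By Lemma~\ref{lem:test},
\[
\Big|c-\sum_{t\in I}(g_t(i)-2\eps)\Big|\le\eps|I|+A.
\]
If the phase ends with a doubling, then $c\ge2A$. In every case $c\le2A+1\le3A$, since the counter was below $2A$ before the last test. Therefore
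\begin{align}
\sum_{t\in I}(g_t(i)-\eps)&\ge A&&\text{if $I$ ends with a doubling of $S_i$,}\label{eq:lower}\\
\sum_{t\in I}(g_t(i)-3\eps)&\le4A&&\text{for every phase $I$ of $i$.}\label{eq:upper}
\end{align}

\emph{Number of samples.} Suppose a phase $I$ of $i$ ends with a doubling that adds $n$ samples. Then $|S_{t,i}|=n$ throughout $I$, so \eqref{eq:lower} gives $n\le\frac1A\sum_{t\in I}|S_{t,i}|(g_t(i)-\eps)_+$. Sum this over all doublings and apply \eqref{eq:budget}. The number of samples added is at most
\[
\frac1A\sum_{t\in[T]}\sum_{i\in[k]}|S_{t,i}|\,(g_t(i)-\eps)_+\le\frac{TB}{A}=2(d+k)T\le km.
\]
Counting the initial sets, the algorithm draws at most $2km$ training points. It also draws $kT$ test points.

\emph{Error.} Fix $i\in[k]$. The size of $S_i$ starts at $m$ and never exceeds $2km$. So $S_i$ is doubled at most $\log_2(2k)$ times, and $i$ has at most $\log_2(4k)$ phases. Summing \eqref{eq:upper} over them,
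\[
\sum_{t\in[T]}g_t(i)\le3\eps T+4A\log_2(4k)\le4\eps T.
\]
Together with Lemma~\ref{lem:train}, this yields
\[
\ell_{\D_i}(f)=\frac1T\sum_{t\in[T]}\big(\ell_{S_{t,i}}(h_t)+g_t(i)\big)\le\OPT+6\eps.\qedhere
\]
\end{proof}

\section{Final algorithm}
\label{sec:final}

It remains to rescale $\eps$ and to make the sample bound hold on every run.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run \textsc{DoublingLearner} with parameters $\eps/6$ and $\delta$. If it is about to exceed $2km+kT$ samples, stop it and return any hypothesis in $\mH$. By Lemma~\ref{lem:main}, with probability at least $1-\delta$ it is not stopped and its output is $\eps$-optimal. The number of samples is always at most
\[
2km+kT\le7(d+k)T=O\left(\frac{(d+k)\log(2k)\log(2k/\eps\delta)}{\eps^2}\right).\qedhere
\]
\end{proof}

\begin{remark*}
The analysis uses only three properties of $B$ and $m$: that $(8/\eps^2)^{d+k}e^{-\eps B}\le\delta/3$, that $m\ge T$, and that $km\ge TB/A$. Taking the smallest such values gives the slightly better bound
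\[
O\left(\frac{\log(2k)}{\eps^2}\Big(d\log\frac2\eps+k\log\frac{2k}{\eps\delta}\Big)\right).
\]
This is still above the rate $O(\eps^{-2}(d\log k+k\log(k/\delta)))$ proposed in \cite{AHZ23} by logarithmic factors.
\end{remark*}

\end{document}
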